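# When Does the Balanced State Become Chaotic? The Lyapunov Exponent of Large Inhibitory Networks with Fast Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory networks of integrate-and-fire neurons are stable if their synapses act instantaneously. Simulations show that they become chaotic if the synaptic currents last longer. We give a rigorous theory of this transition for sparse random networks of leaky integrate-and-fire neurons with constant drive, balanced coupling, exponentially decaying currents, and fixed, exponentially distributed delays. The initial state is random. Network size, mean in-degree $K$ and time tend to infinity in this order, while $x=K\nu\tau_{\rm s}$ stays fixed; here $\nu$ is the firing rate and $\tau_{\rm s}$ the synaptic decay time. Without assumptions on the spike statistics that the network generates, we obtain an exact formula for the growth rate of the mean absolute spike displacement after a random infinitesimal perturbation. This Lyapunov exponent is continuous in $x$, and its sign depends on $x$ alone. It is negative for $x\le 1/2$ and positive for all sufficiently large $x$. The transition therefore takes place when the synaptic time is comparable to the interval between two inputs to a neuron. We do not prove that the sign changes only once.

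## I. Introduction

In the balanced state, strong excitatory and inhibitory inputs cancel on average and the remaining fluctuations drive the spikes. Balanced networks of binary neurons are chaotic (van Vreeswijk and Sompolinsky, 1996). Inhibitory integrate-and-fire networks with instantaneous synapses instead damp infinitesimal perturbations (Zillmer et al., 2006; Jahnke et al., 2008, 2009; Monteforte and Wolf, 2012). The reason, identified by Jahnke, Memmesheimer and Timme, is that the displacement of a spike is an average of earlier displacements with positive weights.

Jahnke et al. (2009) also observed that a current of finite duration gives a negative weight to an input arriving shortly before a spike. In simulations they found a smooth transition to chaos as the duration grows. They left open where the transition lies and what determines it.

Later evidence on this transition is mainly numerical (Zillmer et al., 2009; Angulo-Garcia and Torcini, 2014). Its dependence on network parameters was studied by Monteforte (2011) and Puelma Touzel (2015), and we claim no priority for the observation that the critical time shrinks with the input rate. For a different neuron model, Engelken et al. (2024) related a change in the character of chaos to the discreteness of the input. Mean-field theories describe rate chaos for slow synapses (Harish and Hansel, 2015; Kadmon and Sompolinsky, 2015), and rigorous limits exist for balanced networks of stochastic neurons (MacLaurin and Vilanova, 2024). We know of no earlier proof that locates the transition for fast synapses.

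In this article we compute the Lyapunov exponent across the transition, for the networks and the order of limits specified in Section II. We show that the positive weights drop out at large $K$. The negative weights converge to those of a first-passage problem with the single parameter $x$, the mean number of inputs per synaptic time. Their moments decide between stability and chaos, whatever the coupling strength, membrane time constant and mean delay. For large $x$, a time-reversal inequality shows that they amplify perturbations.

Several of our tools come from other settings. Monotonicity of the spike map of a single neuron is classical (see Brette, 2004). The relation between Lyapunov exponents of sparse random matrices and polymers on trees is due to Cook and Derrida (1990), following Derrida and Spohn (1988). The large-$x$ limit of our first-passage problem is the Milne problem for coloured noise (Hagan et al., 1989; Brunel and Sergi, 1998).

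## II. Network model

Fix $J,\nu,\tau,x>0$ and measure time in units of the membrane time constant. Put
$$
\varepsilon=\frac{J}{\sqrt K},\qquad b=\varepsilon K\nu,\qquad \beta=\frac1{\tau_{\rm s}}=\frac{K\nu}{x},\qquad g(t)=\beta e^{-\beta t}\,1_{t\ge0}.
$$
Each ordered pair of distinct neurons, out of $N$, is connected independently with probability $K/N$. Each connection has a fixed delay, drawn independently with density $\rho(r)=\tau^{-1}e^{-r/\tau}$. The potentials obey
$$
\frac{dV_i}{dt}=-V_i+1+b-\varepsilon\sum_\alpha g(t-a_\alpha), \tag{1}
$$
where the $a_\alpha$ are the arrival times of spikes at neuron $i$. When $V_i$ reaches $1$, the neuron sends a spike and $V_i$ is reset to $0$. Synaptic currents continue through the reset. This is the usual convention; Jahnke et al. (2009) erased them.

The initial potentials are independent and uniform on $(0,1)$. The spikes in transit at time $0$, which we call *pending*, arrive at each neuron as an independent Poisson process of rate $K\nu e^{-t/\tau}$, $t>0$. This is the mean arrival rate left by past firing at rate $\nu$. Given the wiring and the initial state, the dynamics is deterministic.

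We replace $V_i(0)$ by $V_i(0)-\vartheta b\,\xi_i$, with independent fair signs $\xi_i$. Let $t_{in}$ be the $n$th spike time of neuron $i$, and let $\Delta_{in}=dt_{in}/d\vartheta$ at $\vartheta=0$ be its *displacement* (set to zero if the derivative does not exist). Define the measure $\mu_{N,K}$ by
$$
\int F\,d\mu_{N,K}=\frac1N\sum_{i,n}F(t_{in},\Delta_{in}).
$$
We let $N\to\infty$ and then $K\to\infty$. By the *Lyapunov exponent* we mean the exponential growth rate, as $t\to\infty$, of the mean absolute displacement in this limit. We call the dynamics stable if this rate is negative and chaotic if it is positive.

## III. Results

### A. The Lyapunov exponent

We first describe a neuron close to threshold, with time measured in units of $\tau_{\rm s}$. Let $Z(u)=u-\mathcal N(u)/x$, where $\mathcal N$ is a Poisson process of rate $x$. This process is centred and has no upward jumps. Its excursions below its running maximum form a Poisson process indexed by the level.

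Extend the excursion process to all real levels and concatenate the excursions. This gives a path $Z(u)$, $u\in\mathbb R$, that first reaches $0$ at $u=0$. Seen from its first passage at level $\ell$, the path is stationary and ergodic in $\ell$. The rescaled potential is
$$
P(u)=\int_0^\infty e^{-r}Z(u-r)\,dr,\qquad P'=Z-P=1-\frac1x\sum_{\text{jump times }u'\le u}e^{-(u-u')}. \tag{2}
$$
Since $Z(u)-1\le P(u)\le\sup_{u'\le u}Z(u')$, it has a first passage through every level.

Call a level *regular* if this passage has positive slope and is not at a jump time. Almost every level is regular, because the critical values of a piecewise $C^1$ function form a null set. By stationarity, level $0$ is almost surely regular.

Let $0<u_1<u_2<\cdots$ be the ages of the jumps when $P$ first reaches $0$. Define
$$
v=1-\frac1x\sum_k e^{-u_k},\qquad w_k=-\frac{e^{-u_k}}{xv},\qquad m_x(s)=E\sum_k|w_k|^s,\qquad \Gamma(x)=\inf_{1\le s\le2}m_x(s). \tag{3}
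$$
These objects depend only on $x$. The limiting displacement of a spike at time $t$ obeys
$$
\Delta(t)=\frac{e^{-t}\xi}{v}+\sum_k w_k\,\Delta_k(t-r_k)\quad(t\ge0),\qquad \Delta(t)=0\quad(t<0). \tag{4}
$$
Here $\xi$ is a fair sign, the $r_k$ have density $\rho$, and the $\Delta_k$ are copies of $\Delta$. All are independent of each other and of $(u_k)$. We define $\Delta(t)$ as the series obtained by iterating (4); its convergence is shown in Section III E.

**Theorem 1.** *Consider the model of Section II and fix $T<\infty$. As $N\to\infty$, $\mu_{N,K}$ converges in probability, weakly on $[0,T]\times\mathbb R$, to a deterministic measure $\mu_K$. For every continuous $F$ with $|F(t,y)|\le C(1+|y|)$,*
$$
\lim_{K\to\infty}\int_{[0,T]\times\mathbb R}F\,d\mu_K=\nu\int_0^T EF(t,\Delta(t))\,dt .
$$
*In particular, the limiting population rate is constant and equal to $\nu$.*

**Theorem 2.** *The Lyapunov exponent $\lambda=\lim_{t\to\infty}t^{-1}\log E|\Delta(t)|$ exists, and*
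$$
\lambda=\max\Big\{-1,\ \inf_{1\le s\le2}\frac{m_x(s)-1}{s\tau}\Big\}. \tag{5}
$$
*Thus $\lambda$ has the sign of $\Gamma(x)-1$. Both $\lambda$ and $\Gamma$ are finite and continuous in $x$.*

**Theorem 3.** *$\Gamma(x)<1$ for $x\le1/2$, and $\liminf_{x\to\infty}\Gamma(x)>1$. Hence there is a universal constant $x_1$ such that, for all $J,\nu,\tau$, the exponent is negative for $x\le1/2$, positive for $x\ge x_1$, and zero somewhere in between.*

In the proofs, $K$ is large and sums over spikes run over $[0,T]$. Constants $C$ do not depend on $K$. We write $|A|$ for Lebesgue measure.

### B. Spikes as first passages

**The limit $N\to\infty$.** Up to time $T$, a neuron is influenced only along paths of total delay at most $T$. The expected number of such paths with $d$ edges is at most $(KT/\tau)^d/d!$. Hence, with probability close to one, only a neighbourhood of bounded depth matters.

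The incoming neighbourhoods of two distinct neurons converge to two independent Galton–Watson trees with Poisson$(K)$ offspring. Spike counts are bounded, because inter-spike intervals are at least $\log(1+1/b)$. So for bounded continuous $F$ on $[0,T]\times\mathbb R$, the mean of $\int F\,d\mu_{N,K}$ converges and its variance tends to zero. The limit $\mu_K$ is the mean measure of the points $(t_n,\Delta_n)$ of the root of the tree. From now on we work on this tree.

A *source* is either a pending spike of the root, or a presynaptic neuron together with its subtree and its delay. The sources form a Poisson process $\Pi$, whose intensity we call $\Lambda$. The arrival times need not be Poisson. We use Mecke's identity,
$$
E\sum_{z\in\Pi}f(z,\Pi)=\int Ef(z,\Pi\cup\{z\})\,\Lambda(dz)\qquad(f\ge0),
$$
which also characterizes the Poisson process (Last and Penrose, 2017, Theorem 4.1).

**Levels.** Define
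$$
S(t)=\frac1x\sum_{a_\alpha\le t}e^{-\beta(t-a_\alpha)},\qquad v(t)=1-S(t),\qquad Y(t)=b\int_0^te^sv(s)\,ds .
$$
Let $Y^*$ be the running maximum of $Y$, and $\sigma(\ell)$ the first time at which $Y\ge\ell$. Let $R=\{t\le T:Y(t)=Y^*(t)\}$ be the set of record times, so that $dY^*=be^tv\,1_R\,dt$. Put $H=1+Y^*(T)$.

By (1), $Y-e^t(V-1)$ is constant between spikes and increases by $e^{t_n}$ at a spike. Therefore
$$
t_n=\sigma(L_n),\qquad L_1=1-V(0),\qquad L_{n+1}=\Phi(L_n),\qquad \Phi(\ell)=\ell+e^{\sigma(\ell)} . \tag{6}
$$
In particular, the number $n(t)$ of spikes up to time $t$ satisfies
$$
n(t)-1\le Y^*(t)\le1+e^Tn(t). \tag{7}
$$

The function $\Phi(\ell)-\ell$ is nondecreasing and at least $1$. So $\Phi$ does not shrink distances, and the sets $\Phi^{n-1}((0,1))$ are disjoint. Since $L_1$ is uniform and independent of $\Pi$, for $F\ge0$ we have
$$
E\Big[\sum_nF(L_n)\,\Big|\,\Pi\Big]\le\int_0^{Y^*(T)}F(\ell)\,d\ell . \tag{8}
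$$
This bound holds whatever the input and the earlier resets are.

**Adding a source.** Put $f_\alpha(t)=\varepsilon e^tg(t-a_\alpha)$ and $h_\alpha(t)=\int_0^tf_\alpha\le\varepsilon e^T$. Then
$$
Y=b(e^t-1)-\sum_{z}Q_z,\qquad Q_z=\sum_{\alpha\in z}h_\alpha .
$$
Each $Q_z$ is nondecreasing. Consequently, *adding a source can only decrease the set $R$, the measure $dY^*$ and the number $H$.*

**Linear response.** By (8), all spike levels are almost surely regular for $Y$. The implicit function theorem then applies successively to the finitely many relevant neurons. Lowering $Y$ by an infinitesimal function $\psi$ shifts $t_n$ by $\mathcal L_n\psi$, where
$$
Y'(t_n)\,\mathcal L_n\psi=\psi(t_n)+\sum_{k<n}e^{t_k}\mathcal L_k\psi . \tag{9}
$$
Each $\mathcal L_n$ is a positive linear functional. Put $D_n=\mathcal L_n1=\partial t_n/\partial L_1$. Since $\partial h_\alpha/\partial a_\alpha=h_\alpha-f_\alpha$,
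$$
\Delta_n=b\,\xi D_n+\sum_\alpha W_{n\alpha}\Delta_\alpha,\qquad W_{n\alpha}=\mathcal L_n(h_\alpha-f_\alpha), \tag{10}
$$
where $\Delta_\alpha$ is the displacement of the arriving spike, zero for pending spikes. The $h_\alpha$ give the positive, averaging weights, and the $f_\alpha$ give the negative ones.

The maps $L_1\mapsto t_n$ are increasing and have disjoint ranges in $R$. So for $F\ge0$,
$$
E\Big[\sum_nD_nF(t_n)\,\Big|\,\Pi\Big]\le\int_RF(t)\,dt . \tag{11}
$$

### C. Balance and slow threshold crossings

Let $\bar n(t)=En(t)$. Spikes arrive at the root with mean rate $Kp(t)$, where
$$
p(t)=\nu e^{-t/\tau}+\int_0^t\rho(t-s)\,d\bar n(s),\qquad \tau\,dp=d\bar n-p\,dt . \tag{12}
$$
The following lemma is proved in Appendix A.

**Lemma 1.** *As $K\to\infty$:*

*(a) $p(t)\to\nu$ and $\bar n(t)\to\nu t$, uniformly on $[0,T]$.*

*(b) All moments of $H$ stay bounded.*

*(c) For each $A$, the probability of two spikes within a time $A\varepsilon$ tends to zero.*

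*(d) If $t-s\to0$, then $Y^*(t)-Y^*(s)\to0$ in probability.*

The weights in (10) are large when the threshold is crossed slowly. We now show that this is rare.

**Lemma 2.** *For $k\ge0$ and $\eta\le1/2$,*
$$
bE\big[H^k|R\cap[s,t]|\big]\le CE\big[H^k(Y^*(t)-Y^*(s))\big],\qquad bE\big[H^k|R\cap\{v<\eta\}|\big]\le C\eta . \tag{13}
$$

*Proof.* Fix $t>0$, and let $S_z$ be the contribution of source $z$ to $S(t)$. If $t\in R$, then almost surely $v(t)\ge0$. If $v(t)<\eta$, then $2\sum_zS_z\ge1$. Mecke's identity and monotonicity give
$$
E[H^k;\,t\in R,\ v(t)<\eta]\le2E\Big[H^k1_{t\in R}\int S_z\,1\{v(t)-\eta<S_z\le v(t)\}\,\Lambda(dz)\Big].
$$
Consider a source with $n$ spikes. As a function of its delay $r$, $S_z$ has the form $ce^{\beta r}$ on each of at most $n$ intervals, and vanishes elsewhere. Each interval contributes at most $\eta/\beta$ to the integral with respect to $dr$. The same holds for the arrival time of a pending spike. Hence
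$$
E[H^k;\,t\in R,\ v(t)<\eta]\le C_1\eta\,E[H^k;\,t\in R],\qquad C_1=2x\Big(1+\frac{\bar n(T)}{\nu\tau}\Big).
$$
For $\eta_0=\min\{1/2,1/(2C_1)\}$, this implies $E[H^k;t\in R]\le(2/\eta_0)E[H^kv(t);t\in R]$. Integrating both inequalities over time and using Lemma 1(b) proves (13). ∎

Together with (8), the lemma gives
$$
E\sum_n1\{v(t_n)<\eta\}\le C\eta^2 . \tag{14}
$$
By (7) and the value of $C_1$, this constant can be chosen locally bounded in $x$ as $K\to\infty$.

### D. The input just before a spike

In this section we show that the last inputs before a spike follow the law of Section III A. The main point is that the arrivals *after* the passage of a typical level are asymptotically Poisson. The neuron then forgets its earlier input while it climbs a few more steps of size $\varepsilon$. This forgetting is the content of the next lemma, proved in Appendix B.

**Lemma 3.** *Attach i.i.d. bounded marks $y$ to the jumps of $Z$. For $u\ge0$ let*
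$$
\tilde v(u)=\tilde v(0)e^{-u}+\int_0^ue^{-(u-u')}dZ(u'),\qquad \tilde M(u)=\tilde M(0)e^{-u}+\frac1x\sum_{0<u'\le u}y_{u'}e^{-(u-u')} .
$$
*The initial values are arbitrary random variables and may depend on $Z$ and the marks. Let $u(\ell)$ be the first time at which $\int_0^u\tilde v=\ell$. For bounded Lipschitz $F$, as $A\to\infty$,*
$$
\frac1A\int_0^AF\big(\tilde v(u(\ell)),\tilde M(u(\ell))\big)\,d\ell\to EF\Big(v,\frac1x\sum_ky_ke^{-u_k}\Big)\quad\text{in probability.}
$$
*The same holds, without marks, if $Z$ is $\sqrt2$ times a Brownian motion. In that case we denote the slope of $P$ at its first passage by $v_\infty$.*

Now give each spike a mark $y\in[-B,B]$ that is a function of the subtree of the neuron sending it. Pending spikes get the mark $0$. Put
$$
M(t)=\frac1x\sum_{a_\alpha\le t}y_\alpha e^{-\beta(t-a_\alpha)}.
$$

**Lemma 4.** *Suppose the mean measure of the points $(t_n,y_n)$ converges weakly to $\nu\,dt\,\kappa_t(dy)$. Put $\bar\kappa_t=\int_0^\infty\rho(r)\kappa_{t-r}\,dr$, where $\kappa_s$ is the unit mass at $0$ for $s<0$. Then for bounded continuous $F$,*
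$$
E\sum_nF(t_n,v(t_n),M(t_n))\to\nu\int_0^T\bar F(t)\,dt,\qquad \bar F(t)=EF\Big(t,v,\frac1x\sum_ky_ke^{-u_k}\Big),
$$
*where the $y_k$ are i.i.d. with law $\bar\kappa_t$ and independent of $(u_k)$.*

*Proof.* By Lemma 1(a), we may take $F$ Lipschitz and zero for $t\ge T'$, for some $T'<T$. Let $\mathbf Q$ be the measure $E\int_0^{T'}(\cdot)\,dY^*(t)$. It has bounded mass, and it samples $t=\sigma(\ell)$ with Lebesgue measure on the levels $\ell$.

*Step 1: arrivals after a passage.* Let $\Xi_t$ be the set of points $(\beta(a_\alpha-t),y_\alpha)$ with $a_\alpha>t$. We claim that in every subsequential limit under $\mathbf Q$, given $t$, this set is Poisson with intensity $x\,du\,\bar\kappa_t(dy)$.

Fix $A$. A window of length $A/\beta$ contains at most one arrival from each source. Applying Mecke's identity once and twice, with monotonicity, bounds the first two moments of the number of points with $u\le A$. This gives tightness and uniform integrability.

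Let $G(t,u,y,\Xi)$ be bounded and continuous, vanish unless $0<u<A$, and depend only on the points of $\Xi$ in that range. By Mecke's identity,
$$
\mathbf Q\sum_{(u,y)\in\Xi_t}G\big(t,u,y,\Xi_t\setminus\{(u,y)\}\big)=\int\Lambda(dz)\sum_{\alpha\in z}E\int_0^{T'}G\big(t,\beta(a_\alpha-t),y_\alpha,\Xi_t\big)\,d(Y-Q_z)^*(t).
$$
Suppose we may replace $d(Y-Q_z)^*$ by $dY^*$. The marked arrival rate, divided by $K$, converges to $\nu\bar\kappa_t$ uniformly in $t$. So the right side becomes $\mathbf Q\int G\,x\,du\,\bar\kappa_t(dy)+o(1)$. Every limit then satisfies Mecke's identity given $t$, which proves the claim.

It remains to justify the replacement. The difference $\mathcal D=Y^*-(Y-Q_z)^*$ is nondecreasing, with $\mathcal D\le Q_z$ and $d\mathcal D\le dY^*$. We must bound its increase on the windows $[a_\alpha-A/\beta,a_\alpha]$.

Fix $n_0$ and $A'$. First take the sources with more than $n_0$ spikes, or with two spikes within a time $2A'\varepsilon$. By Lemma 1(b,c), their arrival rate is at most $K(C/n_0+o(1))$. Their total contribution to the error is at most $CA(1/n_0+o(1))$.

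The other sources have $Q_z<c\varepsilon$, where $c=2n_0e^T$. Call $s$ *fast* if $Y^*(s)-Y^*(s-A'\varepsilon)\ge c\varepsilon$, with $Y^*=0$ at negative times. If $s$ is fast, the maximum of $Y-Q_z$ on $[0,s]$ is attained after $s-A'\varepsilon$. So for a fast $s$ in the window,
$$
\mathcal D(s)\ge Q_z(s-A'\varepsilon)\ge Q_z(a_\alpha)-c\varepsilon e^{A-\beta A'\varepsilon}.
$$
Since $\beta\varepsilon$ is of order $\sqrt K$, the rest of the window contributes an exponentially small amount.

If $\sigma(\ell)$ is not fast, then $\ell<c\varepsilon$ or $\sigma(\ell)-\sigma(\ell-c\varepsilon)\ge A'\varepsilon$. The integral of this difference over $0<\ell<Y^*(T)$ is at most $c\varepsilon T$. So the times that are not fast have $dY^*$-measure at most $c\varepsilon+cT/A'$. They contribute at most $CA(c\varepsilon+cT/A')$. Letting $K$, then $A'$, then $n_0$ tend to infinity completes Step 1.

*Step 2: averages over levels.* Put
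$$
\varphi(\ell)=F\big(\sigma(\ell),v(\sigma(\ell)),M(\sigma(\ell))\big)-\bar F(\sigma(\ell)),
$$
and $\varphi(\ell)=0$ for $\ell>Y^*(T')$. At $t=\sigma(\ell)$, the values $v(t)$ and $M(t)$ are bounded, and
$$
Y(t+u/\beta)-\ell=x\varepsilon e^t\int_0^ue^{u'/\beta}\,v(t+u'/\beta)\,du' .
$$
By Step 1, the rescaled motion converges along subsequences to that of Lemma 3. Passages of regular levels depend continuously on the path. Hence $\beta(\sigma(\ell+A\varepsilon)-\sigma(\ell))$ is tight under $\mathbf Q$ for each $A$, and
$$
\lim_{A\to\infty}\limsup_{K\to\infty}E\int_0^\infty\Big|\frac1{A\varepsilon}\int_\ell^{\ell+A\varepsilon}\varphi\,\Big|\,d\ell=0 . \tag{15}
$$

*Step 3: the actual spike levels.* Fix $n$ and $A$. We have $1/\beta=o(\varepsilon)$. So (6), (8) and the tightness just proved give, by induction on $n$,
$$
\Phi^{n-1}(L_1+A\varepsilon)-L_n=A\varepsilon+o(\varepsilon)\quad\text{in probability on }\{t_n\le T'\}.
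$$
The image under $\Phi^{n-1}$ of the uniform law on $[L_1,L_1+A\varepsilon]$ has density at most $1/(A\varepsilon)$. It is therefore within $o(1)$, in total variation, of the uniform law on $[L_n,L_n+A\varepsilon]$. Shifting $L_1$ by at most $A\varepsilon$ changes its own law by $o(1)$. Thus
$$
E\varphi(L_n)=E\,\frac1{A\varepsilon}\int_{L_n}^{L_n+A\varepsilon}\varphi+o(1).
$$
By (8) and (15), $E\varphi(L_n)\to0$. Lemma 1(b) allows summation over $n$. Finally, $E\sum_n\bar F(t_n)\to\nu\int\bar F$ by Lemma 1(a). ∎

Lemma 4 and (14) show that the limiting velocity satisfies
$$
\Pr(v<\eta)\le C\eta^2, \tag{16}
$$
with $C$ locally bounded in $x$. Since $\sum_k|w_k|=(1-v)/v$, we get $m_x(s)\le Ev^{-s}<\infty$ for $1\le s<2$.

### E. Propagation of perturbations

A large displacement may be correlated with the spike train that carries it. We therefore need a bound on the influence of one input that holds for every train.

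**Lemma 5.** *For arbitrary real marks that vanish on pending spikes,*
$$
E\Big[H\sum_{t_n\le t}\sum_\alpha|W_{n\alpha}y_\alpha|\Big]\le E\Big[H\sum_{t_n\le t}\omega(t_n,t)|y_n|\Big],\qquad \omega(s,t)=CE\big[H^2(Y^*(t)-Y^*(s))\big].
$$

*Proof.* Fix an input with record set $R$, and add to it a train with $n'$ spikes and delay $r\le T$. Let $h$ and $f$ be the sums of $h_\alpha$ and $f_\alpha$ over this train, so that $0\le h\le q:=\varepsilon n'e^T$. We claim that, for the neuron with the train added,
$$
\int_0^Tdr\int_0^1dL_1\sum_{t_n\in[s,t]}\mathcal L_n(h+f)\le CqH\,|R\cap[s,t]| . \tag{17}
$$
For $h$, this follows from $\mathcal L_nh\le qD_n$ and (11).

For $f$, substitute $L_1=\ell-qr$ and fix $\ell$. The function $Y-h-L_1$ has $r$-derivative $f-h+q\ge f$. Raising this function pointwise can only advance the spikes, by induction in (6). So $t_n$ is nonincreasing in $r$, and $-dt_n/dr\ge\mathcal L_nf$ almost everywhere.

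The values of $t_n$ lie in $R\cap[t_n^0(\ell-qT),\,t_n^0(\ell+q)]$, where $t_n^0$ is the $n$th spike time without the train, as a function of $L_1$. The $r$-integral is thus at most the measure of the part of this set in $[s,t]$. Almost every time belongs to this interval only for a set of $\ell$ of measure at most $q(T+1)$. Integrating over $\ell$ and summing over $n\le H$ proves (17).

Now apply Mecke's identity to the left side of the lemma. A spike sent at time $s$ influences only spikes with $t_n\ge s$. We have $\rho\le1/\tau$ and $Kq=bn'e^T/\nu$. Moreover, $n'$ is at most the value of $H$ for the sending neuron. The lemma follows from (17) and (13). ∎

**Proof of Theorem 1.** Let $\Delta_n^{(d)}$ be the part of $\Delta_n$ caused by the signs at distance $d$ from the root. Put $A_d(t)=E[H\sum_{t_n\le t}|\Delta^{(d)}_n|]$. By (11) and (13), $A_0(T)\le C$.

By Lemma 1(b,d), $\omega$ is bounded, and there is $\eta>0$ with $\omega(s,t)\le1/4$ for $t-s\le\eta$ and large $K$. Lemma 5 gives
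$$
A_{d+1}(t)\le\tfrac14A_d(t)+CA_d(t-\eta).
$$
For a sufficiently large constant $c$, the quantity $\sup_te^{-ct}A_d(t)$ is thus at least halved at each step. Hence $A_d(T)\le C2^{-d}$.

In the series defined by (4), the terms of depth $d$ have total absolute mean at most $Ev^{-1}\,(m_x(1)t/\tau)^d/d!$. So that series converges in $L^1$. It therefore suffices to treat the sums $\Delta^{\le d}$ over depths up to $d$. We prove two statements by induction:

(i) The mean measure of $(t_n,\Delta_n^{\le d})$ converges weakly to $\nu\,dt$ times the law of $\Delta^{\le d}(t)$.

(ii) $\lim_{B\to\infty}\limsup_{K}E\big[H\sum_n(|\Delta^{\le d}_n|-B)_+\big]=0$.

Both hold for $\Delta^{\le-1}=0$. Assume them for $d-1$, and let $y_\alpha$ be $\Delta_\alpha^{\le d-1}$ clipped to $[-B,B]$. By Lemma 5 and (ii), we may replace $\Delta_n^{\le d}$ by
$$
\mathcal L_n\psi,\qquad \psi=b\xi+\sum_\alpha y_\alpha(h_\alpha-f_\alpha).
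$$
The error, measured by $E[H\sum_n|\cdot|]$, vanishes as $K\to\infty$ and then $B\to\infty$. Clipping in (4) also has a vanishing effect, since $m_x(1)<\infty$.

At spike times, $Y\ge0$ and $v\ge0$. So $\sum h_\alpha$ and $\sum f_\alpha$ are at most $be^T$ there, and $|\psi|\le C_Bb$. By (9),
$$
|\mathcal L_n\psi|\le C_BbD_n,\qquad \Big|\mathcal L_n\psi-\frac{\psi(t_n)}{Y'(t_n)}\Big|\le C_Be_n,\qquad e_n:=bD_n-\frac{b}{Y'(t_n)}\le\frac1{v(t_n)}\sum_{k<n}D_k .
$$
Equations (11) and (13) give
$$
E\Big[H\sum_nbD_n1\{v(t_n)<\eta\}\Big]\le C\eta,\qquad E\Big[H\sum_ne_n\Big]\le C\eta+\frac{C}{\eta b}.
$$
As $\eta$ is arbitrary and $b\to\infty$, the second expectation tends to zero. When $v(t_n)\ge\eta$, we have $bD_n\le1/\eta+e_n$. This proves (ii).

For (i), write
$$
\frac{\psi(t_n)}{Y'(t_n)}=\frac{e^{-t_n}\xi-M(t_n)}{v(t_n)}+\frac{\sum_\alpha y_\alpha h_\alpha(t_n)}{b\,e^{t_n}v(t_n)} . \tag{18}
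$$
Reversing all signs in a subtree reverses its marks and leaves its spike times unchanged. So $\sum y_\alpha h_\alpha$ is the difference of two nondecreasing Poisson sums with equal means. By the maximal inequality (A1), its supremum is bounded in $L^2$. By (14), the last term of (18) therefore vanishes in probability.

The sign $\xi$ is independent of the remaining variables. Lemma 4 identifies the limit of the first term as the right side of (4), with clipped displacements. Letting $B\to\infty$ proves (i). Together, (i) and (ii) give convergence for test functions of linear growth. ∎

### F. Growth rate

**Proof of Theorem 2.** Iterating (4) produces a tree. For a node $j$, let $\pi_j$ be the product of the $|w|$ along its path from the root, and let $d_j$ be the total delay along this path. Then $\Delta(t)$ is a sum of the terms
$$
c_j=\pi_j\,v_j^{-1}e^{-(t-d_j)}1\{d_j\le t\}
$$
with independent fair signs. By Khintchine's inequality, $E|\Delta(t)|$ is comparable to $E\|c\|_2$.

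*Upper bound.* For $1\le s<2$ and $m=m_x(s)$, summing over depths gives
$$
(E\|c\|_2)^s\le E\sum_jc_j^s=Ev^{-s}\Big(e^{-st}+\frac m\tau\int_0^te^{(m-1)r/\tau}e^{-s(t-r)}\,dr\Big).
$$
Monotone and dominated convergence give $m_x(s)\to m_x(2)\in(0,\infty]$ as $s\uparrow2$. This proves the upper bound in (5).

*Lower bound.* The root alone gives $\|c\|_2\ge e^{-t}$. Now let $\lambda'$ be smaller than the infimum in (5), and put $q_j=\pi_je^{-\lambda'd_j}$. Then $E\sum_k(|w_k|e^{-\lambda'r_k})^s>1$ for all $s\in[1,2]$.

Keep only the children with $k\le B$, $r_k\le B$ and $1/B\le|w_k|\le B$, and call the resulting expectation $e^{\chi(s)}$. By monotone convergence and compactness, $\chi>0$ on $[1,2]$ if $B$ is large. Let $s$ minimize $\chi(s)/s$ on $[1,2]$, with minimum $\kappa>0$, and put $\mu=\chi'(s)$. Then $\mu\ge\kappa$ if $s=1$, $\mu=\kappa$ if $1<s<2$, and $\mu\le\kappa$ if $s=2$.

We use the size-biasing of Lyons (1997). Weight each pair of a truncated tree and a node $j$ of depth $n$ by $q_j^se^{-n\chi(s)}$, and write $\hat E$ for expectation under the resulting probability measure. The families along the path to $j$ are then i.i.d., and the subtrees branching off it keep their original law. For any set $G$ of nodes of depth $n$,
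$$
E\|q1_G\|_2=e^{ns\kappa}\,\hat E\Big[\frac{\|q1_G\|_2}{\|q1_G\|_s^s};\ j\in G\Big]. \tag{19}
$$

Let $G$ consist of the nodes of depth $n$ with total delay in $[(1-\eta)t,t]$. Choose $n$ proportional to $t$, so that $j\in G$ with probability tending to one. By the law of large numbers, the ancestor of $j$ at depth $k$ has weight $e^{k\mu+o(n)}$. Conditioning on the path and using Markov's inequality gives, with probability tending to one,
$$
\|q1_G\|_s^s\le e^{o(n)}\sum_{k\le n}e^{ks\mu+(n-k)s\kappa}=e^{ns\max\{\mu,\kappa\}+o(n)} .
$$
If $s=2$, this shows directly that (19) is at least $e^{n\kappa-o(n)}$. If $s<2$, the same bound follows by also using $\|q1_G\|_2\ge q_j=e^{n\mu+o(n)}$.

On $G$ we have $c\ge q\,e^{\lambda't-(1+|\lambda'|)\eta t}$. Since $\eta$ is arbitrary, the lower growth rate is at least $\lambda'$. This proves (5).

*Continuity.* Realize the path for every $x$ as $Z_1(xu)/x$, where $Z_1$ is the path for $x=1$. At any given $x$, level $0$ is almost surely regular. So $\sum_k|w_k|^s$ is almost surely continuous there, jointly in $x$ and $s$.

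By Fatou's lemma, $m_x(s)$ is jointly lower semicontinuous. The infima in (3) and (5) are therefore lower semicontinuous in $x$. For $s<2$, the bound (16) gives uniform integrability, so $m_x(s)$ is continuous in $x$. Both infima can be restricted to $s<2$, so they are also upper semicontinuous. ∎

### G. Stability for brief currents, chaos for overlapping currents

**Proof of Theorem 3.** *Small $x$.* Put $S=1-v$ at the first passage. Just after the last jump the current was $Se^{u_1}\ge1/x$. The potential has made a net gain since then, so $S(e^{u_1}-1)\le u_1$. Together,
$$
\frac1x\le\frac{u_1}{1-e^{-u_1}},\qquad S\le\frac{u_1}{e^{u_1}-1}.
$$
For $x\le1/2$, the first inequality forces $u_1>3/2$, and the second then gives $S<0.44$. So $\sum_k|w_k|=S/(1-S)<0.8$, and $\Gamma(x)<1$.

*Reduction to the Gaussian problem.* Multiply $Z$ and $P$ by $\sqrt{2x}$ and mark the rescaled quantities with a hat. As $x\to\infty$, $\hat Z$ converges on $u\ge0$ to $\sqrt2$ times a Brownian motion.

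We first check that the initial slope $\hat P'(0)=\int_0^\infty e^{-r}|\hat Z(-r)|\,dr$ is tight. Cut the past at the first passages of the levels $-1,-2,\dots$. The pieces are i.i.d.; let $\theta_k$ be their durations and $U_k$ their depths below their starting levels. The martingale maximal inequality gives $\Pr(U_k>y)\le1/(1+y)$. The Brownian limit gives $Ee^{-\theta_k/2}\le c<1$ for large $x$. Since
$$
\hat P'(0)\le\sum_{k\ge1}(k+U_k)\,e^{-\theta_1-\dots-\theta_{k-1}},
$$
the mean of its square root is bounded.

For $s\le2$ we have $\sum|w_k|^s\ge\sum\min\{w_k^2,1\}$, and $w_k^2=(2/x)e^{-2u_k}/\hat v^2$. By stationarity we may average over rescaled levels $\ell\in[0,A]$. Pass to a subsequence along which the initial slope and the path converge. For almost every $\ell$, the passage time and velocity converge to those of the Brownian system, $u(\ell)$ and $\tilde v(u(\ell))>0$. Also $\max_k|w_k|\to0$.

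By the law of large numbers, the jumps after time $0$ contribute $1-e^{-2u(\ell)}+o(1)$ to $(2/x)\sum_k e^{-2u_k}$. Fatou's lemma, followed by Lemma 3 as $A\to\infty$, gives
$$
\liminf_{x\to\infty}\Gamma(x)\ge Ev_\infty^{-2}. \tag{20}
$$

*The time-reversal inequality.* It remains to show that $Ev_\infty^{-2}>1$. Let $\tilde v$ be the stationary Ornstein–Uhlenbeck process with $d\tilde v=-\tilde v\,du+dZ$, which has unit variance. Put
$$
X(u)=\int_0^u\tilde v=Z(u)-\tilde v(u)+v_0,\qquad v_0=\tilde v(0).
$$
On $\{v_0>0\}$, let $\zeta<\infty$ be the first return of $X$ to $0$, and let $v_1=-\tilde v(\zeta)$ be the return speed. Write $\mathbf n[\,\cdot\,]=E[v_0\,(\cdot)\,;v_0>0]$.

By Rice's formula, $\mathbf n$ counts the excursions of $X$ above a level, per unit time and unit height. By stationarity, they can be counted by their beginnings or by their ends. Time reversal preserves the law of the two-sided process $X$ and exchanges the two speeds. So *the law of $(v_0,v_1)$ under $\mathbf n$ is symmetric.*

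Let $F\ge0$ be bounded and Lipschitz, and let $\mathsf e$ be an independent exponential time of rate $k^2$. Write the integral over levels as an integral over record times, and reverse time at each record. This gives
$$
kE\int_0^{X^*(\mathsf e)}F(\tilde v(u(\ell)))\,d\ell\ \ge\ k\int_0^\infty e^{-k^2u}\,\mathbf n[F(v_0);\zeta>u]\,du=\mathbf n\Big[F(v_0)\frac{1-e^{-k^2\zeta}}k\Big]. \tag{21}
$$
The variable $kZ^*(\mathsf e)$ is exponential with mean one. Also $k|X^*(\mathsf e)-Z^*(\mathsf e)|\to0$ in $L^1$ as $k\to0$, because the maximum of $|\tilde v|$ grows at most logarithmically. By Lemma 3, the left side of (21) tends to $EF(v_\infty)$.

For the right side, stop the positive martingale $e^{-kZ(u)-k^2u}$ at $\zeta$, where $Z(\zeta)=-(v_0+v_1)$. This gives $E[e^{k(v_0+v_1)-k^2\zeta}\mid v_0]\le1$. Using $e^y\ge1+y$,
$$
E\Big[\frac{1-e^{-k^2\zeta}}k\,\Big|\,v_0\Big]\ge E\big[(v_0+v_1)e^{-k^2\zeta}\,\big|\,v_0\big].
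$$
Letting $k\to0$ yields $EF(v_\infty)\ge\mathbf n[F(v_0)(v_0+v_1)]$. Now let $F(y)$ increase to $y^{-2}$, and use the symmetry and $\mathbf n[1/v_0]=1/2$:
$$
Ev_\infty^{-2}\ \ge\ \mathbf n\Big[\frac1{v_0}+\frac{v_1}{v_0^2}\Big]=1+\frac12\,\mathbf n\Big[\frac{(v_0+v_1)(v_0-v_1)^2}{v_0^2v_1^2}\Big]. \tag{22}
$$
The Ornstein–Uhlenbeck process has full support among continuous paths, so $v_0\ne v_1$ on a set of positive measure. The right side of (22) therefore exceeds $1$. With (20) and Theorem 2, this proves Theorem 3. ∎

## IV. Discussion

For the balanced inhibitory networks studied here, stability depends on the number of inputs per synaptic time. Equation (18) shows why. The averaging that stabilizes networks with instantaneous synapses is spread over order $K$ inputs, and it cancels displacements of random sign. The inputs whose currents are still flowing at threshold keep weights of order one. A perturbation that is passed on from neuron to neuron therefore travels along chains of spikes, each fired just after the arrival of the previous one.

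When currents are brief, a neuron reaches threshold only after they have mostly decayed, and these chains damp the perturbation. When many currents overlap, the squared weights sum approximately to the variance of the velocity divided by the squared velocity at threshold. Inequality (22) shows that the mean of this ratio exceeds one. The excess in (22) comes from the difference between the speeds at which the potential leaves a level and returns to it.

The results confirm, in the limit considered, that the exponent changes continuously, as Jahnke et al. (2009) observed. They also show that the robustness of stability is not uniform in the connectivity: synaptic times of order $1/(K\nu)$ already suffice for chaos. For $K=1000$ and $\nu=5$ Hz, this scale is $0.2$ ms.

Several questions remain. We have not shown that $\Gamma$ crosses $1$ only once, and we give no numerical value for $x_1$. The order of limits matters, so the theorems do not describe the eventual attractor of a fixed finite network. They also do not cover a synaptic time that stays fixed as $K\to\infty$. Finally, excitatory connections destroy the monotonicity used in Lemmas 2, 4 and 5, so the transition that they cause requires a further argument.

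## Appendix

### A. Proof of Lemma 1

For a Poisson family of nonnegative, continuous, nondecreasing functions $Q_z$ on an interval $[s,t]$, and integers $k\ge1$,
$$
E\sup_{[s,t]}\Big|\sum_zQ_z-E\sum_zQ_z\Big|^{2k}\le C_k\,E\Big(\sum_zQ_z(t)^2\Big)^k . \tag{A1}
$$
Indeed, subtracting an independent copy produces a sum with independent fair signs. In Euclidean norm, the curve $Q=(Q_z)_z$ satisfies $|Q(u')-Q(u)|^2\le|Q(u')|^2-|Q(u)|^2$ for $u\le u'$. It is thus covered by $1+\eta^{-2}$ balls of radius $\eta|Q(t)|$. Dudley's chaining bound gives (A1).

*Moments.* By (8), $d\bar n\le dEY^*$, so $p$ is continuous. Let $T_K$ be the smaller of $T$ and the first time at which $p=2\nu$. On $[0,T_K]$, (12) and (7) bound $\bar n$ and $EY^*$, and so they bound $EY$ from above.

The measure $\varepsilon^2\Lambda$ has bounded mass. A presynaptic neuron with delay $r$ has $Q_z(t)\le\varepsilon e^Tn_z(t-r)$, where $n_z$ is its spike count. So (A1), the moment formula for Poisson sums, Hölder's inequality and (7) give
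$$
E(1+Y^*(t))^{2k}\le C+C\int_0^tE(1+Y^*(s))^{2k}\,ds .
$$
Gronwall's lemma bounds all moments on $[0,T_K]$.

Put $\tilde Y=Y-EY$. The increment $q_z$ of $Q_z$ over an interval of length $d$ satisfies $\int q_z^j\,d\Lambda\le CK\varepsilon^jd$ for $j=2,4$. By (A1), the oscillation of $\tilde Y$ on that interval has fourth moment at most $C(d^2+d/K)$. Summing over intervals,
$$
E\sup_{|t-s|\le d}|\tilde Y(t)-\tilde Y(s)|^4\le C(d+1/K)\qquad\text{on }[0,T_K]. \tag{A2}
$$

*Upper bound on $p$.* We have $(EY)'=\varepsilon Ke^t(\nu-g*p)$. Suppose $p(t)=\nu+2\eta$ for some $t\le T_K$, and let $s$ be the last earlier time with $p=\nu+\eta$. For $u\in[s,t]$,
$$
EY(u)-EY(s)\le C\varepsilon-\varepsilon K\eta\,(u-s).
$$
Treat $u-s\le d$ and $u-s>d$ separately, and use (A2) and $\varepsilon K\to\infty$. This shows that $E\sup_{u\in[s,t]}(Y(u)-Y(s))\to0$. But (12) and (8) give
$$
\tau\eta\le\bar n(t)-\bar n(s)\le E[Y^*(t)-Y^*(s)],
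$$
a contradiction for large $K$. Hence $p\le\nu+o(1)$ and $T_K=T$. This also proves (b).

*Lower bound on $p$.* Since $EY(T)\le C$, we have $\int_0^Te^t(\nu-g*p)\,dt\le o(1)$. The integrand is at least $-o(1)$, so $g*p\to\nu$ in $L^1$. As $\int_0^Tp\ge\int_0^Tg*p$, also $p\to\nu$ in $L^1$. Now $dp\ge-C\,dt$ and $p(0)=\nu$, so a dip of fixed depth must last a fixed time. The convergence is therefore uniform, and (12) gives (a).

*Close spikes.* Two spikes within a time $A\varepsilon$ require $Y$ to rise by at least $1$ in that time. By (a), $EY$ rises by at most $A\varepsilon^2K\,o(1)+C\varepsilon=o(1)$. So (A2) proves (c).

*Continuity of the maximum.* If $t\to0$, then $E\min\{Y^*(t),1\}=\Pr(t_1\le t)\le\bar n(t)\to0$. Otherwise pass to a subsequence with $s,t\to s_0>0$, and fix $0<\eta<s_0$.

For $y\in[0,e^T]$, delete each pending arrival at the root in $[s-\eta,s-\eta/2]$ independently with probability $cy/\sqrt K$. Choose $c$ so that this raises $Y$ by $y+o(1)$, in probability, at all times after $s$. Before $s$ the increase is no larger.

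The thinned input law has a density with respect to the original law, with second moment $e^{O(c^2y^2)}$. By the Cauchy–Schwarz inequality and (a), the thinned neuron fires in $[s,t]$ with probability $o(1)$, uniformly in $y$.

Let $\mathcal E$ be the event that the original neuron does not fire in $[s-\eta,t]$. Its probability is at least $1-\nu\eta-o(1)$. On $\mathcal E$, let $L$ be the level of its next spike. The interval $(L-Y^*(t),\,L-Y^*(s))$ lies in $[0,e^T]$. If $y$ is in this interval, apart from a margin $o(1)$, the thinned neuron reaches $L$ during $[s,t]$ and not before. Integrating over $y$ gives
$$
E[Y^*(t)-Y^*(s);\,\mathcal E]\to0 .
$$
Since $\eta$ is arbitrary, (d) follows. ∎

### B. Proof of Lemma 3

Extend $Z$ and the marks to negative times as in Section III A. The same construction applies to Brownian motion, using Itô's excursions. In that case $-Z(-u)$ is a multiple of a three-dimensional Bessel process, so the integral in (2) converges. Moreover, $Z-P$ is an Ornstein–Uhlenbeck process for $u\ge0$, so $P$ still reaches every level.

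For the passages of $P$ itself, the assertion is Birkhoff's ergodic theorem in the level $\ell$. For other initial values,
$$
\int_0^u\tilde v=\tilde v(0)+P(u)+ce^{-u},\qquad c=P'(0)-\tilde v(0),
$$
and the mark sum differs from its two-sided version by $c'e^{-u}$ for some $c'$. The constant $\tilde v(0)$ shifts the levels, which changes the average by $O(1/A)$ in probability.

Restrict to $|c|,|c'|\le C$. Neither $P$ nor $P+ce^{-u}$ reaches $\ell$ before $Z$ reaches $\ell-C-1$, and this time tends to infinity with $\ell$. Seen from level $\ell$, the two paths therefore differ by a vanishing amount on the relevant part, and so do their slopes and mark sums.

The law of the path seen from level $\ell$ does not depend on $\ell$, and that level is almost surely regular. Hence the values of $F$ at the two passages differ by $o(1)$ in probability, uniformly in $|c|,|c'|\le C$. Averaging over $\ell$ and then letting $C\to\infty$ proves the lemma. ∎
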